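\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Probf}{\mathbf{P}}
\newcommand{\Expf}{\mathbf{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\hf}{\hat f}
\newcommand{\Rem}{\mathrm{Rem}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Sharp Stability of Fair Regression with Wasserstein Barycenters}
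\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider least-squares regression under Demographic Parity when the predictor may use the sensitive attribute. Chzhen, Denis, Hebiri, Oneto and Pontil identified the optimal fair predictor through a Wasserstein barycenter. We prove the sharp quantitative form of their theorem. For every distribution that it covers and every level of excess risk, we give an exact formula for the largest distance between a fair predictor and the optimum. Up to a factor $\sqrt3$, this distance is determined by how well Lipschitz functions approximate the transport maps to the barycenter. The same approximation error gives, for each distribution and up to absolute constants, the minimax error of post-processing a base estimator, and a plug-in rule attains it up to a sampling term. We also settle two questions that Chzhen et al.\ raised about their rate of estimation. Their upper bound on the densities cannot be dropped. Their lower bound can be replaced by boundedness of the regression function, but not by a moment of any finite order.
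\end{abstract}

\section{Introduction}

A predictor satisfies Demographic Parity if its output has the same distribution in all sensitive groups. For the squared loss, the best such predictor is known. Let $f^*(x,s)=\Exp[Y\mid X=x,S=s]$, where $S$ is the group. Chzhen et al.~\cite[Theorem~2.3]{CDHOP} showed that the optimum is
\[
g^*(x,s)=T_s\big(f^*(x,s)\big),
\]
where $T_s$ is the increasing map that carries the law of $f^*$ in group $s$ to the Wasserstein barycenter of the group-wise laws. This formula says what each individual should receive. A learning algorithm, however, returns only a near-minimizer of the risk, or the formula evaluated at an estimate of $f^*$. The theorem does not say whether such a predictor treats individuals as $g^*$ does.

This paper answers that question for every distribution covered by the theorem. Our main result is an exact formula for $\omega(\Delta)$, the largest $L_2$ distance from $g^*$ of a fair predictor with excess risk at most $\Delta$. We deduce from it that, within a factor $\sqrt3$,
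\[
\omega(\Delta)\approx\inf_{L\ge1}\big\{\sqrt{L\Delta}+2\rho_2(L)\big\},
\]
where $\rho_2(L)$ is the $L_2$ distance of the maps $T_s$ from the $L$-Lipschitz functions.

As an example, let $f^*$ be a credit limit, and take two groups of equal size. Suppose that the limits are spread uniformly over $[0,1]$ in the first group, and over the two tiers $[0,\frac12]$ and $[\frac52,3]$ in the second. The optimal fair rule reproduces the tiers in the first group, so two similar applicants on either side of its median receive very different limits. Exchanging their limits preserves fairness and costs almost no risk. Our formula gives $\omega(\Delta)\sim\Delta^{1/4}$ here. An excess risk of $10^{-4}$ is thus compatible with a distance of about $0.1$ from the optimum, against $0.01$ in unconstrained regression.

\medskip\noindent{\bf Contributions and organization.}
Section~\ref{sec:problem} contains the formula for $\omega$ (Theorem~\ref{thm:main}). It also determines the sensitivity of $g^*$ to errors in $f^*$, in every $L_r$ norm with $1\le r<\infty$ (Theorem~\ref{thm:perturb}). Section~\ref{sec:estimator} describes a plug-in estimator. In Section~\ref{sec:analysis} we bound its error without any condition on densities (Theorem~\ref{thm:upper}), and show that the dependence on the base estimator is optimal for each distribution (Theorem~\ref{thm:lower}). We then find the minimax rate under a moment assumption (Theorem~\ref{thm:moments}), which strengthens \cite[Theorem~4.4]{CDHOP} and answers the questions asked there. The proofs are in the appendix.

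\medskip\noindent{\bf Related work.}
The barycenter characterization was obtained independently in \cite{CDHOP} and \cite{LLR}. It has been extended to relaxed constraints \cite{CS,XLKZ,GDFGL,WZW}, to other losses \cite{FWWZ}, and to predictors that do not see the group \cite{DG}. To our knowledge, none of these works determines how far a near-minimizer can be from the minimizer. Bounds on the distance between a plug-in rule and $g^*$ were proved under two-sided density bounds in \cite{CDHOP,CS}, and \cite{CS} leaves their optimality open. Fukuchi \cite{Fuk} assumes instead bi-Lipschitz transport maps and a Poincar\'e-type inequality.

In optimal transport, it is known that a Lipschitz optimal map makes the cost grow quadratically around the optimum; see Ambrosio's argument in \cite{Gigli}, and \cite{LN}. For barycenters, extension of geodesics plays the same role \cite{ALP}, and the extrapolated function $f_L$ below comes from that idea. We claim no novelty for the sufficiency of a Lipschitz condition. Worst-case H\"older estimates under changes of the marginals are given in \cite{CDM,HZ}. In contrast, our upper and lower bounds match for each distribution, and the instability that they describe occurs with the marginals held fixed. The duality behind our lower bounds is a continuous relative of the use of matchings of violated pairs in property testing \cite{BRY}.

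\medskip\noindent{\bf Notation.}
We write $\Exp$ and $\Prob$ for integration over a test point and the internal randomness of predictors, and $\Expf$ and $\Probf$ when the samples are integrated too. We set $\norm{g}_r=(\Exp|g|^r)^{1/r}$, $\norm{g}=\norm{g}_2$ and $\ip fg=\Exp[fg]$. For a predictor $f$, its law given $S=s$ is $\nu_{f|s}$, with distribution function $F_{f|s}$ and quantile function $Q_{f|s}$. The Wasserstein distance $\cW_r$ between two laws on $\bbR$ is the $L_r(0,1)$ distance between their quantile functions. Integrals of quantile functions are over $(0,1)$.

\section{The problem}\label{sec:problem}

Let $(X,S,Y)\in\bbR^d\times\cS\times\bbR$, where $\cS$ is finite, $p_s=\Prob(S=s)>0$ and $\Exp Y^2<\infty$. A predictor is a measurable function of $(X,S)$ and, possibly, of an independent random seed.

\begin{definition}[Demographic Parity]
A predictor $g$ is \emph{fair} if $\nu_{g|s}$ is the same for all $s\in\cS$.
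\end{definition}

The rank of a predictor $f$ within its group is
\[
U_f=(1-\zeta)F_{f|S}(f-)+\zeta F_{f|S}(f),
\]
where $\zeta$ is an independent uniform variable on $(0,1)$ that matters only at atoms. Given $S$, the rank is uniform, and $f=Q_{f|S}(U_f)$ almost surely \cite{Rus}. Define
\[
Q_f=\sum_{s\in\cS}p_sQ_{f|s},\qquad \Pi f=Q_f(U_f).
\]
Thus $Q_f$ is the quantile function of the Wasserstein barycenter of the laws $\nu_{f|s}$, and $\Pi f$ is fair.

For $f=f^*$ we abbreviate $\nu_{f|s},F_{f|s},Q_{f|s},Q_f,U_f$ to $\nu_s,F_s,Q_s,Q,U$, and we call the barycenter $\nu^*$. \emph{Throughout the paper, the laws $\nu_s$ have no atoms.} This is weaker than the density assumption of \cite[Theorem~2.3]{CDHOP}. That theorem states that the fair predictor of least risk is
\[
g^*=\Pi f^*=Q(U)=T_S(f^*),\qquad T_s=Q\circ F_s .
\]
We study the excess risk and the radius of its sublevel sets,
\[
\cE(g)=\norm{f^*-g}^2-\norm{f^*-g^*}^2,\qquad
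\omega(\Delta)=\sup\big\{\norm{g-g^*}:\ g\text{ is fair},\ \cE(g)\le\Delta\big\}.
\]
The uniqueness of the optimum is the statement $\omega(0)=0$.

\begin{definition}[Lipschitz defect]
For $L\ge0$ and $r\in[1,\infty)$ with $\norm{f^*}_r<\infty$, let
\[
\rho_r(L)=\inf\big\{\norm{g^*-h_S(f^*)}_r:\ h_s:\bbR\to\bbR\text{ is $L$-Lipschitz for each }s\in\cS\big\}.
\]
\end{definition}

The function $\rho_r$ depends only on $(p_s,\nu_s)_{s\in\cS}$. It is nonincreasing, and it tends to zero because Lipschitz functions are dense in $L_r(\nu_s)$.

\begin{theorem}[Characterization of fair near-optimal predictions]\label{thm:main}
For $L>1$ define
\[
f_L=f^*+\frac{f^*-g^*}{L-1},\qquad B(L)=(L-1)\int_0^1\big(Q_{f_L}(u)^2-Q(u)^2\big)\,du .
\]
Every fair predictor $g$ satisfies
\begin{equation}\label{eq:line}
\norm{g-g^*}^2\le L\,\cE(g)+B(L),
\end{equation}
with equality for $g=\Pi f_L$. For every $\Delta>0$,
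\begin{equation}\label{eq:exact}
\omega(\Delta)^2=\inf_{L>1}\big\{L\Delta+B(L)\big\},
\end{equation}
and $\omega(\Delta)$ is unchanged if only deterministic predictors are allowed. Moreover,
\begin{equation}\label{eq:twosided}
\frac1{\sqrt3}\inf_{L\ge1}\big\{\sqrt{L\Delta}+2\rho_2(L)\big\}\ \le\ \omega(\Delta)\ \le\ \inf_{L\ge1}\big\{\sqrt{L\Delta}+2\rho_2(L)\big\}.
\end{equation}
\end{theorem}

The function $f_L$ exaggerates the unfair part $f^*-g^*$ of the regression function. The theorem says that the optimal fair predictors for these exaggerated problems are extremal near-minimizers of the original one. Letting $\Delta\to0$ in \eqref{eq:twosided} recovers the characterization of $g^*$. If $\rho_2(L)$ is of order $L^{-\alpha}$ with $\alpha>0$, then $\omega(\Delta)$ is of order $\Delta^{\alpha/(2\alpha+1)}$ as $\Delta\to0$.

The theorem also covers predictors that are only approximately fair. Let $\upsilon=\norm{g-\Pi g}$, whose square is the unfairness measure of \cite{CS}. The triangle inequality through the fair predictor $\Pi g$ gives
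\[
\norm{g-g^*}\le\upsilon+\omega\big((\norm{f^*-g}+\upsilon)^2-\norm{f^*-g^*}^2\big).
\]

We next replace $f^*$ in the formula for $g^*$ by an approximation. The relevant quantity is a $K$-functional in the sense of Peetre \cite{BL},
\[
K_r(\delta)=\inf_{L\ge1}\big\{L\delta+\rho_r(L)\big\}.
\]
Let $\cF$ be the set of deterministic predictors whose group-wise laws are the $\nu_s$, all translated by one constant. Every regression function in $\cF$ has the same $K_r$.

\begin{theorem}[Sensitivity to the regression function]\label{thm:perturb}
Let $r\in[1,\infty)$ and $\norm{f^*}_r<\infty$. For every $\delta>0$,
\[
\tfrac12K_r(\delta)\ \le\ \sup_{\norm{f-f^*}_r\le\delta}\norm{\Pi f-g^*}_r\ \le\ 3K_r(\delta).
\]
The lower bound still holds if the supremum is restricted to $f\in\cF$.
\end{theorem}

These two theorems identify exactly when fairness preserves the rates of ordinary regression.

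\begin{corollary}\label{cor:lip}
Let $L^*\in[1,\infty]$ be the infimum of the $L\ge1$ such that each $T_s$ agrees $\nu_s$-almost everywhere with an $L$-Lipschitz function. For $r$ as in Theorem~\ref{thm:perturb},
\[
\sup_{\Delta>0}\frac{\omega(\Delta)^2}{\Delta}=\lim_{\Delta\to0}\frac{\omega(\Delta)^2}{\Delta}=\lim_{\delta\to0}\frac{K_r(\delta)}{\delta}=L^* .
\]
\end{corollary}

So $\Pi$ inflates $L_r$ errors at $f^*$ by a bounded factor if and only if $L^*<\infty$. For this property, the Lipschitz bound on $T_s$ assumed in \cite{Fuk} is necessary, and no condition on $T_s^{-1}$ is needed.

\medskip\noindent{\bf The case of two groups.}
In the example of the introduction, $p_1=p_2=\frac12$ and
\[
Q_1(u)=u,\qquad Q_2(u)=u+2\cdot\ind{u>1/2},\qquad Q(u)=u+\ind{u>1/2}.
\]
Let $L\ge3$ and $w=1/(L-1)$. In the second group, $f_L$ is an increasing function of the rank $u$. In the first group it equals $u-w\ind{u>1/2}$, and sorting these values adds to them
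\[
e(u)=\tfrac12\operatorname{sign}\big(u-\tfrac12\big)\big(w-|u-\tfrac12|\big)_+ .
\]
Hence $Q_{f_L}=Q+e/2$. Since $\int Qe=w^2/4+w^3/6$ and $\int e^2=w^3/6$, we get $B(L)=w/4+5w^2/24$. By \eqref{eq:line} and its equality case, $B$ is nonincreasing, so the values $L<3$ do not matter for small $\Delta$. For such $\Delta$,
\[
\omega(\Delta)^2=\Delta+\min_{0<w\le1/2}\Big\{\frac\Delta w+\frac w4+\frac{5w^2}{24}\Big\}\sim\sqrt\Delta\qquad(\Delta\to0).
\]

\section{General form of the estimator}\label{sec:estimator}

We keep the sampling scheme of \cite{CDHOP}, in which all samples are independent. A base estimator $\hf$ is trained on a labeled sample $\cL$ of size $n$. The frequencies $\hat p_s$ are computed from $N$ copies of $S$. For each group there are $N_s=2m_s\ge2$ unlabeled points $X^s_1,\dots,X^s_{N_s}$, drawn independently from the law of $X$ given $S=s$.

Put $Z^s_i=\hf(X_i^s,s)$, and let $\hat Q_s$ be the empirical quantile function of $Z^s_1,\dots,Z^s_{m_s}$. The other half of the sample is used to rank a new point $(x,s)$. With $\zeta$ uniform on $(0,1)$ and independent of everything else, set
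\begin{equation}\label{eq:estimator}
\begin{gathered}
\hat U=\frac{\#\{i>m_s:Z_i^s<\hf(x,s)\}+\zeta\big(1+\#\{i>m_s:Z_i^s=\hf(x,s)\}\big)}{m_s+1},\\
\hat g(x,s)=\hat Q(\hat U),\qquad\text{where }\hat Q=\sum_{s'\in\cS}\hat p_{s'}\hat Q_{s'} .
\end{gathered}
\end{equation}
This is the plug-in rule of \cite{CDHOP} with the randomized ranks of conformal prediction \cite{VGS}, which Chzhen and Schreuder \cite{CS} brought to this problem. We omit the jittering, so there is no parameter to tune. Our contribution is the analysis of this rule.

\section{Statistical analysis}\label{sec:analysis}

As in \cite[Theorem~7.2]{CS}, the variable $\hat g(X,S)$ is independent of $S$ under $\Probf$, whatever $\hf$ is (see Lemma~\ref{lem:rank}). We therefore concentrate on accuracy, first for a given distribution and then over a class defined by moments.

\paragraph{Estimation guarantee for every distribution.}
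Let $e_r(\nu,m)=(\Expf\,\cW_r^r(\hat\nu_m,\nu))^{1/r}$, where $\hat\nu_m$ is the empirical measure of $m$ independent draws from $\nu$. Define the sampling term
\[
\Rem_r=\Big(\sum_{s}p_s\,e_r(\nu_s,m_s)^r\Big)^{1/r}+\Big(\sum_sp_s\,e_r(\nu^*,m_s+1)^r\Big)^{1/r}+2\sqrt{\frac rN}\,\norm{f^*-g^*}_{\max(r,2)} .
\]
It does not involve $\hf$. If $\norm{f^*}_r<\infty$, it tends to zero as $N$ and all the $N_s$ grow; rates for $e_r$ are studied in \cite{BoLe}.

\begin{theorem}[Estimation guarantee]\label{thm:upper}
Let $r\in[1,\infty)$ and $\norm{f^*}_r<\infty$. If $\Expf|\hf-f^*|^r\le\delta^r$, then the estimator \eqref{eq:estimator} satisfies
\[
\big(\Expf|\hat g-g^*|^r\big)^{1/r}\le3K_r(\delta)+\Rem_r .
\]
\end{theorem}

The bound is the same for all regression functions in $\cF$. Over this class its first term cannot be improved, even with unlimited unlabeled data.

\begin{theorem}[Optimality for each distribution]\label{thm:lower}
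Let $r$ be as above and $\delta>0$. Let $\mathcal A$ be any map from base estimators to predictors. It may depend on the law of $(X,S)$, on the $\nu_s$ and on $\delta$, and its output need not be fair. Then
\[
\sup\big\{\norm{\mathcal A(\hf)-\Pi f}_r:\ f\in\cF,\ \norm{\hf-f}_r\le\delta\big\}\ge\tfrac14K_r(\delta).
\]
\end{theorem}

\paragraph{Estimation guarantee under a moment assumption.}
The $L_1$ rate in \cite[Theorem~4.4]{CDHOP} is
\[
b_n^{-1/2}+\sum_sp_sN_s^{-1/2}+\sqrt{|\cS|/N}.
\]
It is proved for densities bounded above and below, and for a base estimator such that $\Probf(|\hf(x,s)-f^*(x,s)|\ge t)\le c\exp(-Cb_nt^2)$ at almost every point. The authors conjectured that moments of order $2+\epsilon$ could replace the lower bound on the densities, and they suggested that the upper bound is necessary. We work under the following assumptions.

\begin{assumption}\label{ass:moments}
Each $\nu_s$ has a density bounded by $\lambda$. For some $q\in(2,\infty]$, the $L_q$ norm of $f^*$ in each group is at most $M$.
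\end{assumption}

\begin{assumption}\label{ass:base}
$\Expf(\hf(x,s)-f^*(x,s))^2\le\delta^2$ for almost all $(x,s)$.
\end{assumption}

The concentration hypothesis of \cite{CDHOP} implies Assumption~\ref{ass:base} with $\delta^2=c/(Cb_n)$. For $q=\infty$ we read $1/q=0$ and $q/(q-2)=1$.

\begin{theorem}[Minimax rate]\label{thm:moments}
Let $0<\lambda\delta\le1$. Under Assumptions~\ref{ass:moments} and~\ref{ass:base},
\[
\Expf|\hat g-g^*|\le\delta+18M(\lambda\delta)^{1-1/q}+\frac{6Mq}{q-2}\sum_sp_sN_s^{-1/2}+\frac{2M}{\sqrt N}.
\]
Conversely, suppose that $\max_sp_s\le2/3$, $\lambda M\ge24$, and $np_s\le N_s$ for all $s$. Let $\tilde g$ be any estimator based on $\hf$, the weights $p_s$ and all the samples, labeled ones included. There are a distribution with these weights and a base estimator, satisfying both assumptions, such that
\[
\Expf|\tilde g-g^*|\ge c_0M\Big((\lambda\delta)^{1-1/q}+\sum_sp_sN_s^{-1/2}\Big),
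\]
where $c_0>0$ is an absolute constant.
\end{theorem}

When $N\ge\max_sN_s$, the two bounds agree up to a factor that depends only on $q$. The density assumption of \cite{CDHOP}, read on an interval that carries $\nu_s$, makes $f^*$ bounded. So the case $q=\infty$ yields their rate with no lower bound on the densities, with a second moment in place of exponential concentration, and with $N^{-1/2}$ in place of $\sqrt{|\cS|/N}$.

For finite $q$ the conjecture holds for the sampling terms and fails for the term $b_n^{-1/2}$. It fails even for a fixed distribution. Take two groups of equal size, $X$ uniform on $(0,1)$ in both, and any $\beta>q$. With $\delta=b_n^{-1/2}<1$, let
\[
f^*(x,1)=x,\qquad \hf(x,1)=\min(x,1-\delta),\qquad f^*(x,2)=\hf(x,2)=(1-x)^{-1/\beta}.
\]
The densities are bounded, the moments of order $q$ are finite, and the concentration hypothesis holds with $c=\exp(1)$ and $C=1$. Both \eqref{eq:estimator} and the estimator of \cite{CDHOP} see $x$ only through $\hf$, so their output has the same law at all points $(x,1)$ with $x>1-\delta$. On the other hand, $g^*(x,1)=\frac12(x+(1-x)^{-1/\beta})$. Pairing each $x>1-\delta/4$ with $x-3\delta/4$ shows that their $L_1$ error is at least
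\[
\frac{\delta}{16}\Big((\delta/4)^{-1/\beta}-(3\delta/4)^{-1/\beta}\Big).
\]
This is a positive multiple of $b_n^{-(1-1/\beta)/2}$, for all sizes of the unlabeled samples.

The upper bound on the densities is indeed necessary, even if the lower bound is kept. With the same design, let $f^*(x,2)=\hf(x,2)=x$ and $\hf(x,1)=0$, and let $f^*(x,1)$ be either $\delta x$ or $\delta(1-x)$. All densities are at least $1$ on their supports, which are intervals, and $|\hf-f^*|\le\delta$. A post-processing rule cannot tell the two cases apart, yet the two optimal predictors are at $L_1$ distance at least $1/8$ for every $\delta$.

Many base estimators come only with a bound on their integrated error. For them, Theorem~\ref{thm:upper} becomes explicit through the next result.

\begin{proposition}\label{prop:K}
Under Assumption~\ref{ass:moments}, if $1\le r<q$ and $0<\lambda\delta\le1$, then
\[
K_r(\delta)\le\delta+5M(\lambda\delta)^{(1-r/q)/(r+1)}.
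\]
If $\max_sp_s\le2/3$ and $\lambda M\ge24$, some distribution satisfying the assumption attains this bound up to an absolute constant.
\end{proposition}

For instance, when $f^*$ and the densities are bounded, an $L_2$ error $\delta$ becomes an $L_2$ error of order $\delta^{1/3}$ in the worst case, and no post-processing rule avoids this loss.

\section{Conclusion and perspectives}

We have computed, for each distribution, how far a nearly optimal fair predictor can be from the barycenter predictor. The Lipschitz defect of the transport maps governs both this distance and the minimax error of post-processing. Two questions remain open. We proved that the sampling term is optimal only in $L_1$ and over a moment class, and not for each distribution. Also, the upper bound in \eqref{eq:twosided} uses the order of the real line, and we do not know what replaces it for the vector-valued responses of \cite{LLR}.

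\appendix
\bigskip
\noindent{\Large\bf Appendix}
\medskip

Appendix~\ref{app:main} proves the results of Section~\ref{sec:problem}. Appendix~\ref{app:est} proves Theorems~\ref{thm:upper} and~\ref{thm:lower}, and Appendix~\ref{app:moments} treats the moment class.

\section{Characterization of near-optimal predictions}\label{app:main}

We start with known facts. For real random variables $A,A'$ with quantile functions $Q_A,Q_{A'}$, the monotone coupling is optimal (see, e.g., \cite[Section~2]{BoLe}):
\begin{equation}\label{eq:rearr}
\int|Q_A-Q_{A'}|^r\le\Exp|A-A'|^r\quad(r\ge1),\qquad \Exp[AA']\le\int Q_AQ_{A'}\quad(A,A'\in L_2).
\end{equation}
Both are equalities when $A$ and $A'$ are nondecreasing functions of the same variable.

The first lemma is the optimality statement of \cite{CDHOP,LLR}. We need it with atoms allowed, as in \cite{XLKZ}, and include the short proof.

\begin{lemma}\label{lem:proj}
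For $f\in L_2$ we have $\ip f{\Pi f}=\norm{\Pi f}^2=\int Q_f^2$. Every fair $g\in L_2$ satisfies $2\ip fg-\norm g^2\le\int Q_f^2$, with equality for $g=\Pi f$.
\end{lemma}
\begin{proof}
The first claim follows from $f=Q_{f|S}(U_f)$ and the uniformity of $U_f$ given $S$. If $\gamma$ is the common quantile function of $g$ in the groups, then \eqref{eq:rearr} gives $\ip fg\le\sum_sp_s\int Q_{f|s}\gamma=\int Q_f\gamma$. It remains to use $2Q_f\gamma-\gamma^2\le Q_f^2$.
\end{proof}

In particular, for every fair $g\in L_2$,
\begin{equation}\label{eq:excess}
\cE(g)=\norm g^2-2\ip{f^*}g+\norm{g^*}^2\ge0 .
\end{equation}
The second lemma is the approximation of couplings by shuffles \cite{MST}.

\begin{lemma}\label{lem:shuffle}
Let $V,V'$ be uniform on $(0,1)$, with any joint law. There are maps $\tau_k$ of $(0,1)$ that preserve Lebesgue measure and satisfy, for all $r\in[1,\infty)$ and $\alpha,\beta\in L_r(0,1)$,
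\[
\Exp|\alpha(V)-\beta(\tau_k(V))|^r\longrightarrow\Exp|\alpha(V)-\beta(V')|^r .
\]
\end{lemma}
\begin{proof}
Divide $(0,1)$ into equal intervals $I_1,\dots,I_k$, and let $\pi_{ij}=\Prob(V\in I_i,V'\in I_j)$. Cut each $I_i$ into intervals $(I_{ij})_j$ of lengths $\pi_{ij}$, and each $I_j$ into intervals $(I'_{ij})_i$ of lengths $\pi_{ij}$. Let $\tau_k$ translate $I_{ij}$ onto $I'_{ij}$. The pairs $(V,\tau_k(V))$ and $(V,V')$ give the same mass to every square $I_i\times I_j$. This proves the convergence for $\alpha,\beta$ continuous on $[0,1]$. Such functions are dense in $L_r$ and all marginals are uniform, so the general case follows from Minkowski's inequality.
\end{proof}

The next lemma is the source of the lower bounds. It turns the failure of Lipschitz approximation into a way of exchanging individuals within each group.

\begin{lemma}\label{lem:dual}
Let $r\in[1,\infty)$, $\norm{f^*}_r<\infty$, $L\ge0$, and $Z=f^*(X,S)$. There is a randomized predictor $Z'$ such that $(Z,Z')$ is exchangeable given $S$, and such that $D=|Z-Z'|$ and $D_T=|T_S(Z)-T_S(Z')|$ satisfy
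\[
D_T\ge LD\quad\text{almost surely},\qquad \Exp(D_T-LD)^r\ge2\rho_r(L)^r .
\]
\end{lemma}
\begin{proof}
We have $\rho_r(L)^r=\sum_sp_s\rho_{r,s}^r$, where $\rho_{r,s}$ is the distance in $L_r(\nu_s)$ from $T_s$ to the $L$-Lipschitz functions. Fix $s$, and let $\pi$ be the law of $(Z,T_s(Z))$ given $S=s$. For $w=(z,y)$ and $w'=(z',y')$ in $\bbR^2$, put
\[
c(w,w')=\big(|y-y'|-L|z-z'|\big)_+^r .
\]
This cost is continuous, symmetric and zero on the diagonal. It is at most $\phi(w)+\phi(w')$, where $\phi(w)=2^{r-1}|y|^r$ is $\pi$-integrable. Apply Kantorovich duality \cite[Theorem~5.10]{Vil} to the nonnegative continuous cost $\phi(w)+\phi(w')-c(w,w')$. It shows that the maximum $C_s$ of $\Exp\,c(W,W')$ over couplings of $\pi$ with itself is attained, and that
\[
C_s=\inf\Big\{\int(\alpha+\beta)\,d\pi:\ \alpha(w)+\beta(w')\ge c(w,w')\text{ for all }w,w'\Big\},
\]
where $\alpha,\beta$ range over continuous $\pi$-integrable functions.

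Take such a pair and let $A=(\alpha+\beta)/2$. By symmetry, $A(w)+A(w')\ge c(w,w')$, and $w'=w$ gives $A\ge0$. With $a=A^{1/r}$ we obtain
\begin{equation}\label{eq:almostlip}
|y-y'|\le L|z-z'|+a(w)+a(w')\qquad\text{for all }w,w'.
\end{equation}
Following McShane \cite{McS}, define $h(z)=\inf_{w'}\{y'+a(w')+L|z-z'|\}$. For any $w=(z,y)$, the choice $w'=w$ gives $h(z)\le y+a(w)$, while \eqref{eq:almostlip} gives $h(z)\ge y-a(w)$. So $h$ is finite and $L$-Lipschitz, and
\[
\rho_{r,s}^r\le\int|y-h(z)|^r\,d\pi\le\int A\,d\pi .
\]
Taking the infimum over $(\alpha,\beta)$ yields $C_s\ge2\rho_{r,s}^r$.

Let $(W,W')$ be an optimal coupling. By symmetrizing, we may take it exchangeable. Replace $W'$ by $W$ on the event $\{c(W,W')=0\}$. This event is symmetric, so the new pair is exchangeable, with the same marginals and the same expected cost. In group $s$, draw $Z'$ from the conditional law of the first coordinate of $W'$ given $W=(Z,T_s(Z))$. Almost surely, either $D=D_T=0$ or $D_T>LD$, and in both cases the cost equals $(D_T-LD)^r$. Averaging over $s$ finishes the proof.
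\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Only predictors in $L_2$ have finite excess risk, and we restrict attention to them.

\emph{Proof of \eqref{eq:line}.} Since $Lf^*-g^*=(L-1)f_L$, expanding with \eqref{eq:excess} gives
\[
\norm{g-g^*}^2-L\,\cE(g)=(L-1)\big(2\ip{f_L}g-\norm g^2-\norm{g^*}^2\big).
\]
Lemma~\ref{lem:proj}, applied to $f_L$, shows that
\begin{equation}\label{eq:conj}
B(L)=\max_{g\text{ fair}}\big\{\norm{g-g^*}^2-L\,\cE(g)\big\},
\end{equation}
and that $\Pi f_L$ attains the maximum.

\emph{Proof of \eqref{eq:exact}.} The inequality ``$\le$'' follows from \eqref{eq:line}, so $\omega$ is finite. Choosing between two fair predictors by an independent coin gives a fair predictor, and it averages both $\cE(g)$ and $\norm{g-g^*}^2$. Hence $\omega^2$ is concave on $[0,\infty)$. Let $L_0$ be a supergradient at $\Delta>0$, so that
\[
\omega(t)^2\le\omega(\Delta)^2+L_0(t-\Delta)\qquad\text{for all }t\ge0 .
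\]
The fair predictor $g^*+\sqrt t$ has excess risk $t$, because $\Exp f^*=\Exp g^*$. Thus $\omega(t)^2\ge t$ for all $t$, which forces $L_0\ge1$. Taking $t=\cE(g)$, we get for every fair $g$ and every $L>L_0$
\[
\norm{g-g^*}^2-L\,\cE(g)\le\norm{g-g^*}^2-L_0\,\cE(g)\le\omega(\Delta)^2-L_0\Delta .
\]
By \eqref{eq:conj}, $L\Delta+B(L)\le\omega(\Delta)^2+(L-L_0)\Delta$. Letting $L\downarrow L_0$ proves \eqref{eq:exact}.

\emph{Deterministic predictors.} Let $g=\gamma(U_g)$ be fair, with common quantile function $\gamma$ and $\cE(g)<\Delta$. Apply Lemma~\ref{lem:shuffle} to $(U,U_g)$ in each group $s$, obtaining maps $\tau_{k,s}$. As $\nu_s$ has no atoms, $U$ is a function of $(X,S)$. So $g_k=\gamma(\tau_{k,S}(U))$ is deterministic and fair. Since $f^*=Q_S(U)$ and $g^*=Q(U)$, the lemma gives $\cE(g_k)\to\cE(g)$ and $\norm{g_k-g^*}\to\norm{g-g^*}$. The deterministic supremum at level $\Delta$ is therefore at least $\omega(t)$ for every $t<\Delta$. The concave function $\omega^2$ is continuous at $\Delta$, and the claim follows.

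\emph{Upper bound in \eqref{eq:twosided}.} Let $g$ be fair, with common quantile function $\gamma$. Put
\[
g^\circ=\gamma(U),\qquad d=\norm{g-g^*},\qquad v=\norm{g^\circ-g^*}.
\]
In each group, $g^\circ$ has the law of $g$ and is ordered like $f^*$. We have $\norm{g^\circ}=\norm g$ and $\ip{f^*}{g^\circ}=\int Q\gamma=\ip{g^*}{g^\circ}$. With \eqref{eq:excess}, this gives
\begin{equation}\label{eq:twoids}
\cE(g)-v^2=2\ip{f^*}{g^\circ-g},\qquad d^2-v^2=2\ip{g^*}{g^\circ-g}.
\end{equation}
The first quantity is nonnegative by \eqref{eq:rearr}, so $v^2\le\cE(g)$.

Let $L\ge1$, let the $h_s$ be $L$-Lipschitz, and put $a=\norm{g^*-h_S(f^*)}$. The function $z\mapsto Lz-h_s(z)$ is nondecreasing. Applying \eqref{eq:rearr} in each group gives
\[
\ip{Lf^*-h_S(f^*)}{g^\circ-g}\ge0 .
\]
Combining this with \eqref{eq:twoids}, the Cauchy--Schwarz inequality and $\norm{g^\circ-g}\le d+v$, we find
\[
d^2-v^2\le2\ip{h_S(f^*)}{g^\circ-g}+2a(d+v)\le L\big(\cE(g)-v^2\big)+2a(d+v).
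\]
Since $L\ge1$ and $v\le\sqrt{L\,\cE(g)}$, it follows that
\[
(d-a)^2\le L\,\cE(g)+2av+a^2\le\big(\sqrt{L\,\cE(g)}+a\big)^2 .
\]
Hence $d\le\sqrt{L\,\cE(g)}+2a$. Take the infimum over $(h_s)$ and $L$.

\emph{Lower bound in \eqref{eq:twosided}.} Let $L\ge1$. Take $Z'$ from Lemma~\ref{lem:dual} with $r=2$, and let $g=T_S(Z')$. It has law $\nu^*$ in every group, so it is fair and $\norm g=\norm{g^*}$. By exchangeability and the monotonicity of $T_s$,
\[
\cE(g)=2\Exp\big[Z(T_S(Z)-T_S(Z'))\big]=\Exp\big[(Z-Z')(T_S(Z)-T_S(Z'))\big]=\Exp[DD_T].
\]
Therefore
\begin{equation}\label{eq:witness}
\norm{g-g^*}^2-L\,\cE(g)=\Exp\big[D_T(D_T-LD)\big]\ge\Exp(D_T-LD)^2\ge2\rho_2(L)^2 .
\end{equation}
By \eqref{eq:conj}, $B(L)\ge2\rho_2(L)^2$ for $L>1$. We conclude from \eqref{eq:exact} and the inequality $x^2+2y^2\ge(x+2y)^2/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:perturb}]
\emph{Upper bound.} Let $V=U_f$. By Jensen's inequality and \eqref{eq:rearr},
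\[
\norm{\Pi f-Q(V)}_r^r\le\sum_sp_s\int|Q_{f|s}-Q_s|^r=\norm{f-Q_S(V)}_r^r\le\norm{f-f^*}_r^r .
\]
In particular, $\norm{Q_S(V)-f^*}_r\le2\norm{f-f^*}_r$. The pairs $(S,V)$ and $(S,U)$ have the same law, so for any $L$-Lipschitz functions $h_s$,
\[
\norm{Q(V)-h_S(Q_S(V))}_r=\norm{g^*-h_S(f^*)}_r .
\]
Going from $Q(V)$ to $g^*$ through $h_S(Q_S(V))$ and $h_S(f^*)$, we obtain
\begin{equation}\label{eq:rankerror}
\norm{Q(U_f)-g^*}_r\le2\rho_r(L)+2L\norm{f-f^*}_r .
\end{equation}
If $\norm{f-f^*}_r\le\delta$ and $L\ge1$, then $\norm{\Pi f-g^*}_r\le\delta+2\rho_r(L)+2L\delta\le3(L\delta+\rho_r(L))$.

\emph{Lower bound.} Let $\Omega$ be the supremum restricted to $\cF$. The choice $f=f^*+\delta$ gives $\Omega\ge\delta$. With the notation of Lemma~\ref{lem:dual}, define
\[
\Phi(t)=\sup\big\{\Exp D_T^r:\ \Exp D^r\le t\big\},
\]
where $Z'$ ranges over all randomized predictors that have law $\nu_s$ in each group $s$. The function $\Phi$ is bounded and nondecreasing on $[0,\infty)$. It is concave, again by mixing with a coin.

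Given such a $Z'$, apply Lemma~\ref{lem:shuffle} to $(U,F_S(Z'))$ in each group, and let $f_k=Q_S(\tau_{k,S}(U))$. Then $f_k\in\cF$ and $\Pi f_k=Q(\tau_{k,S}(U))$. Moreover, $\norm{f_k-f^*}_r^r\to\Exp D^r$ and $\norm{\Pi f_k-g^*}_r^r\to\Exp D_T^r$. So $\Omega^r\ge\Phi(t)$ for all $t<\delta^r$, and $\Omega^r\ge\Phi(\delta^r)$ by continuity.

Write a supergradient of $\Phi$ at $\delta^r$ as $L^r$, with $L\ge0$, and take $Z'$ from Lemma~\ref{lem:dual} for this $L$. Since $y^r-x^r\ge(y-x)^r$ for $y\ge x\ge0$,
\[
\Phi(\delta^r)-L^r\delta^r\ge\Exp\big[D_T^r-L^rD^r\big]\ge\Exp(D_T-LD)^r\ge2\rho_r(L)^r .
\]
Thus $\Omega\ge L\delta$ and $\Omega\ge\rho_r(L)$. With $L'=\max(L,1)$ we get $2\Omega\ge L'\delta+\rho_r(L')\ge K_r(\delta)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lip}]
If $\rho_r(L)=0$, each $T_s$ is an almost everywhere limit of $L$-Lipschitz functions. It is then $L$-Lipschitz on a set of full measure, and this restriction extends to $\bbR$ \cite{McS}. The converse is clear, so $L^*=\inf\{L\ge1:\rho_r(L)=0\}$.

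The upper bound in \eqref{eq:twosided} gives $\omega(\Delta)^2\le L^*\Delta$. Conversely, suppose that $\omega(\Delta)^2\le L\Delta$ for all $\Delta>0$. Then $L\ge1$, and \eqref{eq:witness} gives $\rho_2(L)=0$, so $L\ge L^*$. This identifies the supremum. It equals the limit because $\omega^2$ is concave and vanishes at $0$.

Finally, $K_r(\delta)/\delta=\inf_{L\ge1}\{L+\rho_r(L)/\delta\}$ lies in $[1,L^*]$. If $1\le L_0<L^*$, it is at least $\min\{L_0,\rho_r(L_0)/\delta\}$, which equals $L_0$ for small $\delta$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:upper} and~\ref{thm:lower}}\label{app:est}

Write $[A]_r=(\Expf|A|^r)^{1/r}$, and let $V=U_{\hf}$ be the rank of $\hf(X,S)$ computed conditionally on $\cL$. We first choose a convenient coupling of $V$ and $\hat U$.

Condition on $\cL$ and on $S=s$, and put $m=m_s$. Let $V_1,\dots,V_m$ be the ranks $U_{\hf}$ of the points $X^s_{m+1},\dots,X^s_{2m}$, computed with independent seeds. Then $V,V_1,\dots,V_m$ are independent and uniform. They are ordered like the values of $\hf$, with ties broken uniformly at random. Let $R=\#\{i:V_i<V\}$, and let $\zeta'$ be a further independent uniform variable.

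Suppose that $j$ of these $m$ values of $\hf$ are below $\hf(X,s)$ and $t$ are equal to it. Then $R+\zeta'$ is uniform on $(j,j+t+1)$. So, given the data and $(X,S)$, the variable $(R+\zeta')/(m+1)$ has the law of $\hat U$ in \eqref{eq:estimator}. We take it as the definition of $\hat U$, which does not change the joint law of $(S,\hat g,g^*)$.

\begin{lemma}\label{lem:rank}
The variable $\hat U$ is uniform on $(0,1)$ and independent of $(S,\hat Q)$. In particular, $\hat g$ is independent of $S$. Moreover,
\[
\Expf\big[|Q(\hat U)-Q(V)|^r\bigm| S=s\big]=e_r(\nu^*,m_s+1)^r .
\]
\end{lemma}
\begin{proof}
Condition on $\cL$, $\hat Q$ and $S=s$. By exchangeability, $R$ is uniform on $\{0,\dots,m\}$ and independent of the order statistics of $V,V_1,\dots,V_m$. So $\hat U$ is uniform and independent of these order statistics. This proves the first claim, and the second follows because $\hat Q$ is independent of $S$.

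The values $Q(V),Q(V_1),\dots,Q(V_m)$ form a sample of size $m+1$ from $\nu^*$. Let $G$ be its empirical quantile function. Since $V$ is the order statistic of index $R+1$, we have $Q(V)=G(\hat U)$. As $G$ is independent of $\hat U$, the expectation in the statement equals $\Expf\int|Q-G|^r$.
\end{proof}

\begin{lemma}\label{lem:decomp}
Under the hypotheses of Theorem~\ref{thm:upper}, $[\hat g-g^*]_r\le[Q(V)-g^*]_r+\delta+\Rem_r$.
\end{lemma}
\begin{proof}
Let $\tilde Q_s$ be the empirical quantile function of $f^*(X_i^s,s)$, $i\le m_s$. Then
\begin{align*}
\hat g-Q(V)={}&\sum_s\hat p_s(\hat Q_s-\tilde Q_s)(\hat U)+\sum_s\hat p_s(\tilde Q_s-Q_s)(\hat U)\\
&+\big(Q(\hat U)-Q(V)\big)+\sum_s(\hat p_s-p_s)Q_s(\hat U).
\end{align*}
The proof of Lemma~\ref{lem:rank} also shows that $\hat U$ is independent of $(\hat p_s,\hat Q_s,\tilde Q_s)_s$. The frequencies $\hat p_s$ are unbiased and independent of the other samples.

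By Jensen's inequality and \eqref{eq:rearr}, the $r$-th moment of the first term is at most
\[
\sum_sp_s\,\Expf\int|\hat Q_s-\tilde Q_s|^r\le\sum_s\frac{p_s}{m_s}\sum_{i\le m_s}\Expf|\hf(X_i^s,s)-f^*(X_i^s,s)|^r\le\delta^r .
\]
Likewise, the $r$-th moment of the second term is at most $\sum_sp_se_r(\nu_s,m_s)^r$. That of the third is given by Lemma~\ref{lem:rank}.

At $\hat U=u$, the fourth term is the average of $N$ independent copies of the centered variable $\xi_u=Q_S(u)-Q(u)$. For $r\ge2$, symmetrization, Khintchine's inequality and Minkowski's inequality bound its $L_r$ norm by $2\sqrt{r/N}\norm{\xi_u}_r$. Also $\int\norm{\xi_u}_r^r\,du=\norm{f^*-g^*}_r^r$. For $r<2$ we use the $L_2$ norm of the fourth term, which equals $\norm{f^*-g^*}/\sqrt N$. Adding the four bounds proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Apply \eqref{eq:rankerror} to $\hf$ conditionally on $\cL$, and take the $L_r$ norm over $\cL$. This gives $[Q(V)-g^*]_r\le2\rho_r(L)+2L\delta$. Insert it in Lemma~\ref{lem:decomp} and take the infimum over $L\ge1$.
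\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $f\in\cF$ with $\norm{f-f^*}_r\le\delta$. The base estimator $\hf=f^*$ is admissible for both regression functions $f$ and $f^*$. By the triangle inequality, $\mathcal A(f^*)$ has error at least $\frac12\norm{\Pi f-g^*}_r$ for one of them. Take the supremum over $f$ and use Theorem~\ref{thm:perturb}.
\end{proof}

\section{Proofs of Theorem~\ref{thm:moments} and Proposition~\ref{prop:K}}\label{app:moments}

Under Assumption~\ref{ass:moments}, Minkowski's inequality gives $\norm{Q}_{L_q(0,1)}\le M$. For $\kappa\in(0,1]$ let $H=M\kappa^{-1/q}$. Let $Q^H$ be $Q$ clipped to $[-H,H]$, extended by $-H$ on $(-\infty,0]$ and by $H$ on $[1,\infty)$. For $1\le r<q$,
\begin{equation}\label{eq:trunc}
\int_0^1|Q-Q^H|^r\le H^r\kappa .
\end{equation}
Indeed, the left-hand side is zero if $q=\infty$, and is at most $M^qH^{r-q}$ otherwise.

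\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:moments}]
We use Lemma~\ref{lem:decomp} with $r=1$. Take $\kappa=\lambda\delta$ and $h_s=Q^H\circ F_s$. Given $\cL$ and $S=s$, both $Q(V)$ and $h_s(\hf)$ are nondecreasing functions of $V$, and $Q(V)$ has the law of $g^*$. So \eqref{eq:rearr} gives $\Expf|Q(V)-h_S(\hf)|\le\Expf|g^*-h_S(\hf)|$. With \eqref{eq:trunc}, we get
\begin{equation}\label{eq:oracle}
\Expf|Q(V)-g^*|\le2\,\Expf|g^*-h_S(\hf)|\le2H\kappa+2\,\Expf|h_S(f^*)-h_S(\hf)| .
\end{equation}

We bound the last term level by level, as one does for plug-in classifiers \cite{AT}. For $y\in(-H,H)$ let $z_y=\inf\{z:h_s(z)>y\}$. If exactly one of $h_s(f^*)$ and $h_s(\hf)$ exceeds $y$, then $z_y$ is finite and lies between $f^*$ and $\hf$, so $|\hf-f^*|\ge|f^*-z_y|$. Condition on $X$, and use Markov's inequality and then the density bound. The probability of this event in group $s$ is at most
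\[
\lambda\int_\bbR\min\Big(1,\frac{\delta^2}{t^2}\Big)dt=4\lambda\delta=4\kappa .
\]
Integrating over $y$ gives $\Expf|h_S(f^*)-h_S(\hf)|\le8H\kappa$. Hence the right-hand side of \eqref{eq:oracle} is at most $18H\kappa=18M(\lambda\delta)^{1-1/q}$.

It remains to bound $\Rem_1$. Let $\nu$ be $\nu^*$ or one of the $\nu_s$, with distribution function $F$. The distance $\cW_1$ is also the $L_1$ distance between distribution functions, so
\[
e_1(\nu,m)\le\frac1{\sqrt m}\int_\bbR\sqrt{F(1-F)}\le\frac1{\sqrt m}\int_\bbR\min\big(1,(M/|t|)^{q/2}\big)dt=\frac{2Mq}{(q-2)\sqrt m}.
\]
The claim follows from $m_s=N_s/2$, $4\sqrt2\le6$ and $\norm{f^*-g^*}\le\norm{f^*}\le M$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:moments}]
We use Assouad's method \cite{Tsy}. By scaling, assume that $M=1$ and $\lambda\ge24$. Since $\max_sp_s\le2/3$, we can split $\cS$ into sets $\cS_0,\cS_1$ of weight at least $1/3$ each. Name them so that $\cS_0$ carries at least half of $\sum_sp_sN_s^{-1/2}$.

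We take $X\in[0,1]$ and $Y=f^*(X,S)$. For $k\in(0,\frac14]$ put
\[
\sigma=2/\lambda\le\tfrac1{12},\qquad J=\tfrac12k^{-1/q}\ge\tfrac12 .
\]
In the groups of $\cS_1$, let $X$ be uniform and $f^*(x,s)=\hf(x,s)=\sigma x+J\ind{x>1-k}$. There the density of $\nu_s$ is at most $\lambda/2$, and the $L_q$ norm is at most $\sigma+\frac12\le1$. In the groups of $\cS_0$, let $\hf(x,s)=\sigma x$, and let $f^*$ take values in $[0,\sigma]$. Whatever the remaining choices are,
\begin{equation}\label{eq:gap}
Q(u)\le\sigma\le J/6\quad\text{for }u\le1-k,\qquad Q(u)\ge J/3\quad\text{for }u>1-k .
\end{equation}

\emph{First term.} Take $k=\lambda\delta/4$, and let $X$ be uniform in all groups. Cut $(1-2k,1-k]$ into $n+1$ equal intervals $C_j$. For $\theta\in\{0,1\}^{n+1}$, let $\tau_\theta$ exchange $C_j$ and $C_j+k$ by translation whenever $\theta_j=1$, and fix all other points. For $s\in\cS_0$ set $f^*(x,s)=\sigma\tau_\theta(x)$. Then $\nu_s$ is uniform on $[0,\sigma]$ and $|\hf-f^*|\le\sigma k\le\delta$, so both assumptions hold.

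Draw $\theta$ uniformly, and fix $s\in\cS_0$ and $x\in C_j\cup(C_j+k)$. The rank of $(x,s)$ is $\tau_\theta(x)$. By \eqref{eq:gap}, flipping $\theta_j$ changes $g^*(x,s)$ by at least $J/6$. With probability at least $1-2k\ge\frac12$, no labeled point falls in $C_j\cup(C_j+k)$, and on this event the data do not depend on $\theta_j$. The average error at $(x,s)$ is therefore at least $J/24$. These points have total mass at least $2k/3$. So for some $\theta$,
\[
\Expf|\tilde g-g^*|\ge\frac{kJ}{36}\ge\frac{(\lambda\delta)^{1-1/q}}{288}.
\]

\emph{Second term.} Take $k=\frac14$ and $f^*=\hf$. Let $\eta_s=1/(4\sqrt{N_s})$ and $\theta\in\{-1,1\}^{\cS_0}$. In group $s\in\cS_0$, give $X$ the density $1+\theta_s\eta_s$ on $[0,\frac12]$ and $1-\theta_s\eta_s$ on $(\frac12,1]$. The density of $\nu_s$ is at most $2/\sigma=\lambda$, so both assumptions hold.

The rank of $(x,s)$ exceeds $\frac34$ exactly when $x>1-1/(4(1-\theta_s\eta_s))$. The two possible thresholds are at least $\eta_s/2$ apart. Between them, \eqref{eq:gap} shows that flipping $\theta_s$ changes $g^*(x,s)$ by at least $J/6\ge\frac1{12}$, and the density of $X$ is at least $\frac12$.

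The Kullback--Leibler divergence between the laws of the data before and after the flip is
\[
(N_s+np_s)\,\eta_s\log\frac{1+\eta_s}{1-\eta_s}\le2N_s\cdot4\eta_s^2=\frac12 .
\]
By Pinsker's inequality, their total variation distance is at most $\frac12$. Hence the two expected errors in group $s$ sum to at least $\frac12\cdot\frac12\cdot\frac{\eta_s}2\cdot\frac1{12}=\eta_s/96$. Averaging over $\theta$ and summing over $s\in\cS_0$, we find a $\theta$ for which
\[
\Expf|\tilde g-g^*|\ge\sum_{s\in\cS_0}\frac{p_s\eta_s}{192}\ge\frac1{1536}\sum_{s\in\cS}p_sN_s^{-1/2}.
\]
The larger of the two lower bounds gives the claim with $c_0=1/3072$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:K}]
Take $\kappa=(\lambda\delta)^{r/(r+1)}$, and let $G(u)=\kappa^{-1}\int_u^{u+\kappa}Q^H$. This function is $(2H/\kappa)$-Lipschitz, and $0\le G(u)-Q^H(u)\le Q^H(u+\kappa)-Q^H(u)\le2H$. Hence
\[
\int_0^1|G-Q^H|^r\le(2H)^{r-1}\int_0^1\big(Q^H(u+\kappa)-Q^H(u)\big)du\le(2H)^r\kappa .
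\]
The functions $G\circ F_s$ are $(2\lambda H/\kappa)$-Lipschitz. With \eqref{eq:trunc}, this shows that $\rho_r(2\lambda H/\kappa)\le3H\kappa^{1/r}$. Take $L=\max(1,2\lambda H/\kappa)$. Since $\lambda\delta/\kappa=\kappa^{1/r}$, we get $K_r(\delta)\le\delta+5H\kappa^{1/r}$, which is the stated bound.

For sharpness, scale to $M=1$ and use the first construction above with $k=\kappa/4$. Let $f^*$ correspond to $\theta=(0,\dots,0)$ and $f$ to $\theta=(1,\dots,1)$. Then $\norm{f-f^*}_r\le\sigma k(2k)^{1/r}\le\delta$. By Theorem~\ref{thm:perturb} and \eqref{eq:gap},
\[
3K_r(\delta)\ge\norm{\Pi f-g^*}_r\ge\Big(\frac{2k}3\Big)^{1/r}\frac J6\ge\frac{\kappa^{1/r-1/q}}{72}.
\]
Together with $K_r(\delta)\ge\delta$, this completes the proof.
\end{proof}

\end{document}
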